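# Optimal Black-Box Maximization of Approximately Submodular Functions via Fractional Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box $\ell_\infty$ attack can be posed as the maximization of a non-negative set function $F$ on $n$ elements. This function need not be submodular. Moon, An and Song proved that local search obtains one third of the optimum, up to a loss proportional to the submodularity index $\lambda\le0$. We determine the best guarantee of this kind. For every fixed $\eta>0$, a randomized algorithm with $O(n)$ queries and no knowledge of $\lambda$ obtains $(\frac12-\eta)\mathrm{OPT}+\frac{n(n-1)}{16}\lambda$. Neither $\frac12$ nor $\frac1{16}$ can be improved with subexponentially many queries. A second algorithm reduces the loss to $O(\kappa^2|\lambda|)$, where $\kappa$ is the size of the smaller side of an optimal solution. The analysis also improves a known bound for exactly submodular functions: when a random set has ratio $\frac12-\delta$, we obtain $\frac12+\delta-\eta$ in place of $\frac12+\Omega(\delta^2)$.

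## 1. Introduction

An attacker with only query access to a classifier must find a harmful perturbation from loss values alone. Moon, An and Song (2019) restrict this search to the vertices of the $\ell_\infty$ ball. A perturbation is then described by the set $S\subseteq V$ of pixels that move upward, and the attack maximizes a set function $F(S)$.

Their main theorem measures the failure of submodularity by the index $\lambda=\lambda_F(V,2)\le0$. For $F\ge0$, an optimal set $C$ and a local optimum $S$, it states that
$$2F(S)+F(V\setminus S)\ \ge\ F(C)+\xi\lambda. \tag{1}$$
With $n=|V|$, their coefficient expands to
$$\xi=|S|(n-|S|)+\tfrac12(|S|-|C|)^2-\tfrac12|S\triangle C|.$$
Thus a balanced local optimum gives the factor $\frac13$ with a loss of about $n^2|\lambda|/12$ or more. This leaves open how much of that loss is necessary, and whether it must grow with $n$ when the optimal set is small.

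We answer both questions with a local search over inclusion probabilities. Its direction averages gradients along three segments of the cube. Up to an arbitrarily small error, it replaces (1) by
$$\mathbb E F(S)+\mathbb E F(R)\ \ge\ F(C)+\frac{F(\emptyset)+F(V)}2+\frac{n(n-1)}8\lambda, \tag{2}$$
where $R$ is a uniformly random set.

Combining this search with a hierarchical variant, we obtain
$$\mathbb E F(S)\ \ge\ \Big(\frac12-\eta\Big)F(C)+\min\Big\{\frac{n(n-1)}{16},\ \frac{33}{4}\kappa^2\Big\}\lambda,\qquad \kappa=\min\{|C|,n-|C|\}.$$
A query lower bound shows that the factor $\frac12$, the constant $\frac1{16}$ and the order $\kappa^2$ are all optimal.

## 2. Related works

We consider unconstrained maximization with exact value queries and additive violations of submodularity. Multiplicative violations (Jadav et al., 2026) and noisy oracles (Bhawalkar et al., 2025) are different models.

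**Maximization of submodular functions.** Feige et al. (2011) proved the ratio $\frac13$ for local search and the oracle barrier at $\frac12$. Our lower bound adapts their hidden partition. Double greedy attains $\frac12$ (Buchbinder et al., 2015) and can be derandomized (Buchbinder & Feldman, 2018). When a random set has ratio at most $\frac12-\delta$, Li et al. (2020) obtain $\frac12+\Omega(\delta^2)$ and show that $\frac12+O(\delta)$ is the limit. Inequality (2) closes this gap in the order of $\delta$.

**Maximization with a submodularity index.** Zhou & Spanos (2016) introduced the index to analyze random greedy under a cardinality constraint. To our knowledge, (1) is the best published unconstrained bound in terms of it. Adding a concave function of $|S|$ to restore submodularity is standard (Iyer & Bilmes, 2012; Chierichetti et al., 2022). Together with double greedy, this already gives the factor $\frac12$, with a loss between $n^2|\lambda|/16$ and $3n^2|\lambda|/32$. We compare with this stronger baseline in Section 5.

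**Search along auxiliary directions.** Filmus & Ward (2014) guide local search by an auxiliary objective, and Roughgarden & Wang (2018) connect double greedy to regret minimization. The closest technique is that of Ene & Nguyen (2026), who reach $\frac12-\eta$ for submodular functions using gradients on two segments. They credit a similar field to Aggarwal and Lu, and an independent derivation to Quinn and Aggarwal. The first step of our Lemma 1 is their inequality (3.8), and our Lemma 5 uses the coupling in their Lemma 6.2. We add a third segment and a Hessian comparison, which lead to (2). Shrinking the cube to control gradients appears in Chen et al. (2019). Solving an unconstrained problem on a small pool of elements, as in Section 3.5, appears in Gupta et al. (2010) and Feldman & Kuhnle (2025).

## 3. Methods

### 3.1. Problem formulation

We have a value oracle for $F:2^V\to\mathbb R$, where $V=\{1,\dots,n\}$. Write
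$$M_F=\max F-\min F,\qquad \Delta_iF(A)=F(A\cup\{i\})-F(A\setminus\{i\}).$$
For $x\in[0,1]^n$, the random set $R(x)$ contains each $i$ independently with probability $x_i$, and $R=R(\frac12\mathbf 1)$.

The multilinear extensions of $F$ and $G$ are denoted by $f$ and $g$. Thus $f(x)=\mathbb EF(R(x))$ and $\partial_if(x)=\mathbb E\Delta_iF(R(x))$. We write $\mathbf 1_A$ for an indicator vector, $|x|$ for the $\ell_1$ norm, and $\odot$ for the coordinatewise product.

### 3.2. Approximate submodularity

**Definition 1.** Let $\nu\ge0$ be the least number such that
$$F(A\cup\{i,j\})-F(A\cup\{i\})-F(A\cup\{j\})+F(A)\le\nu$$
for all $A$ and distinct $i,j\notin A$. The *submodularity index* is $\lambda=\lambda_F(V,2)=-\nu$.

This is the index used in (1). It vanishes exactly when $F$ is submodular. All second partial derivatives of $f$ are at most $\nu$. In particular, the extension of a submodular function has a coordinatewise nonincreasing gradient and is concave along directions of one sign.

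**Definition 2.** The *midpoint gap* of $F$ is $\gamma(F)=\mathbb EF(R)-\frac12\big(F(\emptyset)+F(V)\big)$.

By concavity along the diagonal, submodular functions have $\gamma\ge0$.

For $p\in[0,1]$, define the penalty $P_p(A)=\frac12(|A|-pn)^2$. Its second differences equal $1$, and $\gamma(P_p)=\frac12(\frac n4-\frac{n^2}4)$. Hence, for $\mu\ge\nu$, the function $G=F-\mu P_p$ is submodular and
$$G\le F,\qquad \gamma(G)=\gamma(F)+\mu\,\frac{n(n-1)}8. \tag{3}$$
If $pn=|C|$, then also $G(C)=F(C)$. So (2) will follow if we can maximize a submodular function of arbitrary sign with additive error equal to its midpoint gap.

### 3.3. Fractional local search on approximately submodular functions

For a set function $G$ and a point $c\in[0,1]^n$, put
$$a(c)=\int_0^1\nabla g(tc)\,dt,\qquad b(c)=\int_0^1\nabla g\big(tc+(1-t)\mathbf 1\big)\,dt,\qquad \psi=\int_0^1\nabla g(t\mathbf 1)\,dt.$$
The vector $\psi$ is the Shapley value of $G$ (Owen, 1972).

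**Definition 3.** The *search direction* at $c$ is
$$v_G(c)=\tfrac12\big[(\mathbf 1-c)\odot a(c)+c\odot b(c)+\psi\big].$$
The point $c$ is *stable* if $\langle v_G(c),z-c\rangle\le0$ for all $z\in[0,1]^n$.

**Lemma 1.** *If $G$ is submodular, then for all $c,z\in[0,1]^n$,*
$$g(z)\le g(c)+\gamma(G)+\langle v_G(c),z-c\rangle.$$

*Proof.* Deferred to Supplementary A.1.

A stable point is therefore within $\gamma(G)$ of the maximum. Our algorithm only needs its iterates to be stable on average. This gives the main theorem, which does not assume non-negativity.

**Theorem 1.** *Let $F:2^V\to\mathbb R$ and $\eta\in(0,1)$. Given only $\eta$ and the oracle, Algorithm 2 makes $O(n/\eta^7)$ queries. Its output $S$ satisfies $\mathbb EF(S)\ge\mathbb EF(R)$ and, for every $C\subseteq V$,*
$$\mathbb EF(S)+\mathbb EF(R)\ \ge\ F(C)+\frac{F(\emptyset)+F(V)}2+\frac{n(n-1)}8\lambda_F(V,2)-\eta M_F.$$

*Proof.* Deferred to Supplementary A.3.

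For $F\ge0$ we have $M_F\le\max F$, so the next statement is immediate.

**Corollary 1.** *Let $F\ge0$ and let $C$ be optimal.*

1. $\mathbb EF(S)\ge(\frac12-\eta)F(C)+\frac{n(n-1)}{16}\lambda_F(V,2)$.
2. *If $F$ is submodular and $\mathbb EF(R)\le(\frac12-\delta)F(C)$, then $\mathbb EF(S)\ge(\frac12+\delta-\eta)F(C)$.*

### 3.4. Acceleration with sampled evaluations

We estimate the search direction from three random sets. To control the variance, we keep their inclusion probabilities away from $0$ and $1$. Let $1/\sigma\ge10$ be an integer and put $\pi(c)=\sigma\mathbf 1+(1-2\sigma)c$. Draw $t$ uniformly from $[0,1]$, and then draw
$$R_1=R(\pi(tc)),\qquad R_2=R\big(\pi(tc+(1-t)\mathbf 1)\big),\qquad R_3=R(\pi(t\mathbf 1)).$$
The estimate has coordinates
$$\hat v_G(c)_i=\frac{1-2\sigma}2\big[(1-c_i)\Delta_iG(R_1)+c_i\Delta_iG(R_2)+\Delta_iG(R_3)\big]. \tag{4}$$
The whole vector costs at most $3(n+1)$ queries. We use the coordinatewise step sizes of Duchi et al. (2011) and McMahan & Streeter (2010).

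> **Algorithm 1: Fractional Local Search**
>
> **Input:** $G$, $\sigma$. Set $c_1=\frac12\mathbf 1$ and $T=\sigma^{-4}$.
>
> For $t=1,\dots,T$:
> 1. Draw $S_t=R(\pi(c_t))$ and $u_t=\hat v_G(c_t)$.
> 2. For each $i$, let $c_{t+1,i}$ be the projection onto $[0,1]$ of $c_{t,i}+u_{t,i}\big/\big(\sum_{r\le t}u_{r,i}^2\big)^{1/2}$.
>
> **Output:** the set $S_t$ with the largest value of $G$.

**Lemma 2.** *If $G$ is submodular, the output of Algorithm 1 satisfies*
$$\mathbb EG(S)\ge\max G-\gamma(G)-10\sigma M_G.$$

*Proof.* Deferred to Supplementary A.2.

We know neither $\nu$ nor the scale of $F$, so we first measure the search direction at points of the diagonal. If it is small at the point whose mass is closest to $|C|$, that point is already good enough. Otherwise its norm gives the scale on which to search for $\nu$.

> **Algorithm 2: Local Search with an Unknown Index**
>
> **Input:** $F$, $\eta$. If $n\le1$, return an optimal set by enumeration. Otherwise set $1/\sigma=\lceil400/\eta\rceil$ and record a uniformly random set.
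>
> For each $p\in\{0,\sigma,2\sigma,\dots,1\}$:
> 1. Record a sample of $R(\pi(p\mathbf 1))$.
> 2. Let $\Gamma$ be the $\ell_1$ norm of the average of $\sigma^{-6}$ samples of $\hat v_F(p\mathbf 1)$.
> 3. For each integer $j$ with $|j|\le\sigma^{-2}$, put $\mu=\Gamma(1+\sigma)^j/n^2$ and record the output of Algorithm 1 on $F-\mu P_p$.
>
> **Output:** the recorded set with the largest value of $F$.

### 3.5. Hierarchical search for unbalanced optima

When $|C|\le k\ll n$, we can avoid paying for violations on the whole ground set. An outer search chooses a pool of at most $6k$ elements and a small random base set. Algorithm 2 then runs inside the pool.

Let $K_k=\{c\in[0,1]^n:|c|\le k\}$. For $c\in K_k$, define the pool $W=\{i:c_i>\frac16\}$. Define vectors $x$ and $w$ that vanish on $W$ and satisfy
$$x_i=\frac{3c_i}{1+3c_i},\qquad w_i=\frac32(1-x_i)\,\partial_if(x)\qquad(i\notin W). \tag{5}$$

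**Lemma 3.** *If $F\ge0$, $|C|\le k$ and $c\in K_k$, then*
$$f(x+\mathbf 1_{C\cap W})+\frac{f(x)+f(x+\mathbf 1_W)}2-\frac\nu8|W|^2\ \ge\ F(C)-\frac{33}2\nu k^2-\langle w,\mathbf 1_C-c\rangle.$$

*Proof.* Deferred to Supplementary A.4.

Theorem 1, applied inside the pool, guarantees about half of the left side. The outer search makes the last term small on average.

> **Algorithm 3: Hierarchical Fractional Local Search**
>
> **Input:** $F\ge0$, $\eta$. Set $T=\lceil(4n/\eta)^2\rceil$.
>
> For each $k=0,\dots,n$, start from $c_1=0$ and do the following for $t=1,\dots,T$:
> 1. Compute $W_t,x_t$ from $c_t$, and draw $X_t=R(x_t)$.
> 2. Run Algorithm 2 with accuracy $\eta/4$ on $A\mapsto F(X_t\cup A)$, $A\subseteq W_t$. Record the union $S_t$ of $X_t$ and its output.
> 3. Put $u_{t,i}=\frac32(1-x_{t,i})\Delta_iF(X_t)$ for $i\notin W_t$, and $u_{t,i}=0$ otherwise.
> 4. Let $c_{t+1}$ be the Euclidean projection onto $K_k$ of $c_t+\sqrt n\,u_t\big/\big(\sum_{r\le t}\|u_r\|_2^2\big)^{1/2}$.
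>
> Repeat for $A\mapsto F(V\setminus A)$, recording the complements of the resulting sets.
>
> **Output:** the recorded set with the largest value of $F$.

**Theorem 2.** *Let $F\ge0$, let $C$ be optimal, and put $\kappa=\min\{|C|,n-|C|\}$. For $\eta\in(0,1)$, Algorithm 3 makes $\mathrm{poly}(n,1/\eta)$ queries and*
$$\mathbb EF(S)\ \ge\ \Big(\frac12-\eta\Big)F(C)+\frac{33}4\kappa^2\lambda_F(V,2).$$

*Proof.* Deferred to Supplementary A.5.

## 4. Implementation details

All samples and subroutine calls use fresh randomness. An update with a zero denominator leaves the iterate unchanged. We count oracle calls and assume exact real arithmetic. The query bounds hold on every run.

The algorithms are randomized, whereas the search behind (1) is deterministic. Also, $\xi$ can be small for a particular local optimum. To keep both guarantees, one can run single-element local search to convergence from our output. The value cannot decrease, and the proof of (1) uses only local optimality and non-negativity. This optional phase is not included in our query counts.

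## 5. Lower bounds and comparison

The following bound applies to arbitrary adaptive randomized algorithms.

**Theorem 3.** *Let $1\le k\le n/2$ be an integer, $0\le\nu_0\le2/k^2$ and $0<\delta<\frac12$. For every algorithm making at most $Q$ queries, there is $F:2^V\to[0,1]$ with $\lambda_F(V,2)\ge-\nu_0$ and an optimal set $C$ of size $k$, such that $F(C)\ge1-2\delta$ and*
$$\mathbb EF(S)\le\frac12-\frac{\nu_0k^2}4+2(Q+1)e^{-\delta^2k/2}.$$

**Corollary 2.** *Fix $\theta\ge0$. Over non-negative functions with $n^2|\lambda_F(V,2)|\le\theta\max F$, the supremum of the expected ratios achievable with polynomially many queries is*
$$\max\Big\{0,\ \frac12-\frac\theta{16}\Big\}.$$
*The supremum is the same with $O(n)$ queries and with $e^{o(n)}$ queries.*

*Proofs.* Deferred to Supplementary A.6.

Theorem 3 also shows that the loss in Theorem 2 is optimal up to a constant factor whenever $\kappa/\log n\to\infty$.

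For the baseline, recall that double greedy guarantees $\frac12G(C)+\frac14(G(\emptyset)+G(V))$ in expectation for submodular $G$ (Buchbinder et al., 2015). Apply this to $G=F-\nu P_p$. The best choice is $pn=|C|/2+n/4$, which gives the second row of Table 1.

| Method | Factor of $F(C)$ | Loss, in units of $\nu$ |
|---|---|---|
| Local search (Moon et al., 2019) | $1/3$ | $\xi/3$ |
| Double greedy with the best penalty $P_p$ | $1/2$ | $n^2/16+(n/2-\kappa)^2/8$ |
| **Theorem 1** | $1/2-\eta$ | $n(n-1)/16$ |
| **Theorem 2** | $1/2-\eta$ | $33\kappa^2/4$ |
| Oracle limit (Theorem 3) | $1/2+o(1)$ | $\kappa^2/4$, which is $n^2/16$ at $\kappa=n/2$ |

*Table 1. Guarantees for non-negative functions.*

## 6. Conclusion

A submodular function can be maximized to within its midpoint gap, up to an arbitrarily small error. Together with a quadratic penalty, this determines the optimal trade-off between the approximation ratio and the submodularity index. A hierarchical search further makes the loss depend only on the smaller side of the optimum. The best constant in front of $\kappa^2$ lies between $\frac14$ and $\frac{33}4$ and remains open. These are worst-case oracle results, and we have not evaluated the algorithms as attacks on trained networks.

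---

# Supplementary material

## A. Proofs

### A.1. Proof of Lemma 1

Write $a=a(c)$ and $b=b(c)$.

**Step 1: the segment from $z$ to $c$.** This step is as in Ene & Nguyen (2026). The point $o_t=tc+(1-t)z$ lies coordinatewise between $tc$ and $tc+(1-t)\mathbf 1$. Therefore
$$\nabla g\big(tc+(1-t)\mathbf 1\big)\le\nabla g(o_t)\le\nabla g(tc).$$
Since $z-c=z\odot(\mathbf 1-c)-(\mathbf 1-z)\odot c$, we get
$$
\begin{aligned}
g(z)-g(c)&=\int_0^1\langle\nabla g(o_t),z-c\rangle\,dt\\
&\le\langle z\odot(\mathbf 1-c),a\rangle-\langle(\mathbf 1-z)\odot c,b\rangle\\
&=\langle c\odot(\mathbf 1-c),a-b\rangle+\langle(\mathbf 1-c)\odot a+c\odot b,\ z-c\rangle.
\end{aligned} \tag{6}
$$

**Step 2: a Hessian comparison.** We claim that
$$\langle c\odot(\mathbf 1-c),a-b\rangle\le g(c)-g(0)-\langle\psi,c\rangle. \tag{7}$$
At every point of the cube, $H=-\nabla^2g$ is symmetric and has non-negative entries. Hence
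$$c^\top H(\mathbf 1-c)-\big(c\odot(\mathbf 1-c)\big)^\top H\mathbf 1=\sum_{i,j}H_{ij}c_i(c_i-c_j)=\frac12\sum_{i,j}H_{ij}(c_i-c_j)^2\ge0.$$
Write $H_y$ for this matrix at the point $y$. By the fundamental theorem of calculus,
$$a-b=\int_0^1\!\int_0^{1-t}H_{tc+s\mathbf 1}\,\mathbf 1\,ds\,dt.$$
Apply the comparison and substitute $r=t+s$, so that $tc+s\mathbf 1=rc+s(\mathbf 1-c)$. This gives
$$
\begin{aligned}
\langle c\odot(\mathbf 1-c),a-b\rangle
&\le\int_0^1\!\int_0^r c^\top H_{rc+s(\mathbf 1-c)}\,(\mathbf 1-c)\,ds\,dr\\
&=\int_0^1\langle c,\nabla g(rc)-\nabla g(r\mathbf 1)\rangle\,dr\\
&=g(c)-g(0)-\langle\psi,c\rangle,
\end{aligned}
$$
which is (7).

**Step 3: averaging with the midpoint.** By (6) and (7),
$$g(z)\le2g(c)-g(0)-\langle\psi,c\rangle+\langle(\mathbf 1-c)\odot a+c\odot b,\ z-c\rangle. \tag{8}$$
At $h=\frac12\mathbf 1$ we have $\frac12(a(h)+b(h))=\psi$. Also $\langle\psi,\mathbf 1\rangle=g(\mathbf 1)-g(0)$. So (8) at the point $h$ reads
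$$g(z)\le2g(h)-g(\mathbf 1)+\langle\psi,z\rangle. \tag{9}$$
The average of (8) and (9) is the assertion. ∎

### A.2. Proof of Lemma 2

We need three auxiliary lemmas. The first accounts for shrinking the cube.

**Lemma 4.** *For submodular $G$, every set $C$ and every $c\in[0,1]^n$,*
$$G(C)-\gamma(G)\le g(\pi(c))+\langle\mathbb E\hat v_G(c),\mathbf 1_C-c\rangle+4\sigma M_G.$$

*Proof.* Define $G^\sigma(A)=g(\pi(\mathbf 1_A))$. Its multilinear extension is $g\circ\pi$. Thus $G^\sigma$ is submodular and $\mathbb E\hat v_G(c)=v_{G^\sigma}(c)$.

Starting at $\mathbf 1_A$, move a fraction $\sigma$ of the way to $\mathbf 1$. From there, move a fraction $\sigma$ of the way to $\sigma\mathbf 1_{V\setminus A}$. The result is $\pi(\mathbf 1_A)$. Each direction has one sign, so by concavity each move loses at most $\sigma M_G$. Hence $G^\sigma(A)\ge G(A)-2\sigma M_G$ for all $A$.

Since $\pi$ fixes the midpoint, it follows that $\gamma(G^\sigma)\le\gamma(G)+2\sigma M_G$. Now apply Lemma 1 to $G^\sigma$ with $z=\mathbf 1_C$. ∎

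**Lemma 5.** *For submodular $G$, there are numbers $\beta_i\ge0$ with $\sum_i\beta_i\le4M_G/\sigma$ such that $\mathbb E[\hat v_G(c)_i^2]\le\beta_i^2$ for all $c$ and $i$.*

*Proof.* Let $Y=R(y)$ with $y\in[\sigma,1-\sigma]^n$. Let $A,A'$ be independent copies of $R(\frac\sigma2\mathbf 1)$. We can couple these sets so that $A\cup A'\subseteq Y$. Writing $s_+=\max\{s,0\}$, submodularity gives
$$\mathbb E\big[(\Delta_iG(Y))_+^2\big]\le\mathbb E\big[(\Delta_iG(A))_+(\Delta_iG(A'))_+\big]=(\beta_i^+)^2,$$
where $\beta_i^+=\mathbb E(\Delta_iG(A))_+$.

Let $B=\{i\in A:\Delta_iG(A)>0\}$. The value $\Delta_iG(A)$ is independent of the event $i\in A$, so
$$\frac\sigma2\sum_i\beta_i^+=\mathbb E\sum_{i\in B}\Delta_iG(A)\le\mathbb E\big[G(A)-G(A\setminus B)\big]\le M_G.$$
The first inequality follows from submodularity, by deleting the elements of $B$ one at a time.

The same argument for $A\mapsto G(V\setminus A)$ bounds the negative parts by numbers $\beta_i^-$ with $\sum_i\beta_i^-\le2M_G/\sigma$. Put $\beta_i=\beta_i^++\beta_i^-$. Then $\mathbb E[\Delta_iG(Y)^2]\le\beta_i^2$ for every such $Y$. Conditional on $t$, expression (4) is $1-2\sigma$ times a convex combination of three such marginals. Convexity of the square finishes the proof. ∎

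The third lemma is the standard regret bound for adaptive step sizes.

**Lemma 6.** *Let $K$ be closed and convex with Euclidean diameter at most $D>0$. For arbitrary vectors $u_t$, put $s_t=\sum_{r\le t}\|u_r\|_2^2$. Let $c_1\in K$, and let $c_{t+1}$ be the projection of $c_t+Du_t/\sqrt{s_t}$ onto $K$. Then for every $z\in K$,*
$$\sum_{t=1}^T\langle u_t,z-c_t\rangle\le\tfrac32D\sqrt{s_T}.$$

*Proof.* Discard the initial steps with $s_t=0$. Projection is nonexpansive, so
$$\langle u_t,z-c_t\rangle\le\frac{\sqrt{s_t}}{2D}\big(\|c_t-z\|_2^2-\|c_{t+1}-z\|_2^2\big)+\frac{D\|u_t\|_2^2}{2\sqrt{s_t}}.$$
Since $s_t$ is nondecreasing, the first terms sum to at most $D\sqrt{s_T}/2$. The second term is at most $D(\sqrt{s_t}-\sqrt{s_{t-1}})$, which telescopes. ∎

We now prove Lemma 2. Let $C$ maximize $G$. Apply Lemma 6 in each coordinate with $K=[0,1]$, and then use Jensen's inequality and Lemma 5:
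$$\frac1T\,\mathbb E\sum_t\langle u_t,\mathbf 1_C-c_t\rangle\le\frac3{2\sqrt T}\sum_i\beta_i\le6\sigma M_G.$$
The point $c_t$ is fixed before $u_t$ and $S_t$ are drawn. Averaging Lemma 4 over the iterates therefore gives
$$\frac1T\sum_t\mathbb EG(S_t)\ge G(C)-\gamma(G)-10\sigma M_G.$$
The best set is at least as good as the average. ∎

### A.3. Proof of Theorem 1

There are $O(1/\sigma)$ values of $p$, and each uses $O(n\sigma^{-6})$ queries. This gives the query bound. Recording a uniform set gives $\mathbb EF(S)\ge\mathbb EF(R)$.

The cases $n\le1$ and $M_F=0$ are immediate, since then $\gamma(F)=0$ and the output is optimal. Otherwise write $M=M_F$ and
$$\tau=F(C)-\gamma(F)-\nu\,\frac{n(n-1)}8.$$
We must show that $\mathbb EF(S)\ge\tau-\eta M$.

By (3) and non-negativity of the midpoint gap for submodular functions, $\tau\le F(C)$. Thus every set has value at least $\tau-M$.

If $\nu n^2>32M$, then $\nu n(n-1)/8>2M$. Since $\gamma(F)\ge-M$, this gives $\tau<F(C)-M\le\min F$, and we are done. So assume $\nu n^2\le32M$.

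Fix a grid value $p$ with $\big|pn-|C|\big|\le\sigma n$, and write $G_\mu=F-\mu P_p$.

**A good penalty suffices.** Call $\mu$ *good* if
$$\nu n^2\le\mu n^2\le\nu n^2+32\sigma M.$$
For good $\mu$, the function $G_\mu$ is submodular and $\mu n^2\le36M$. We also have $0\le P_p\le n^2/2$ and $P_p(C)\le\sigma^2n^2/2$. Together with (3), these give
$$M_{G_\mu}\le19M,\qquad G_\mu(C)-\gamma(G_\mu)\ge\tau-18\sigma^2M-4\sigma M\ge\tau-6\sigma M. \tag{10}$$
By Lemma 2 and $F\ge G_\mu$, a run with a good $\mu$ returns expected $F$-value at least $\tau-196\sigma M$.

**The direction on the diagonal.** Put $c=p\mathbf 1$ and $v=\mathbb E\hat v_F(c)$. When the same samples are used, (4) is linear in the function:
$$\hat v_F(c)=\hat v_{G_\nu}(c)+\nu\,\hat v_{P_p}(c). \tag{11}$$
Each coordinate of $\hat v_{P_p}(c)$ has absolute value at most $n$, because $|\Delta_iP_p|\le n$. By symmetry, its mean is a multiple of $\mathbf 1$. Hence
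$$\big|\langle\nu\,\mathbb E\hat v_{P_p}(c),\mathbf 1_C-c\rangle\big|\le\nu n\cdot\sigma n\le32\sigma M.$$
Apply Lemma 4 to $G_\nu$, and use (10) and $G_\nu\le F$. We obtain
$$\tau\le f(\pi(c))+|v|+(6+76+32)\sigma M.$$
If $|v|\le\sigma M$, the set recorded in step 1 has expected value at least $\tau-115\sigma M$, which suffices.

**Finding a good penalty.** Suppose now that $|v|>\sigma M$. By (11) and Lemma 5, the $L^2$ norms of the coordinates of $\hat v_F(c)$ sum to at most
$$76M/\sigma+\nu n^2\le80M/\sigma.$$
Thus $|v|\le80M/\sigma$, and the average $\bar v$ of $\sigma^{-6}$ independent samples satisfies $\mathbb E|\bar v-v|\le80\sigma^2M$. By Markov's inequality, $|\bar v-v|\le\sigma M/2$ with probability at least $1-160\sigma$. On this event,
$$\sigma M/2\le\Gamma\le81M/\sigma.$$

Since $1/\sigma\ge10$, we have $(1+\sigma)^{1/\sigma^2}\ge2^{1/\sigma}\ge\sigma^{-3}$. So the smallest value of $\mu n^2$ tried in step 3 is at most $81\sigma^2M\le32\sigma M$. The largest is at least $M/(2\sigma^2)\ge32M$. Consecutive values have ratio $1+\sigma$. Hence the first tried $\mu$ with $\mu\ge\nu$ is good.

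The run for this $\mu$ uses fresh randomness, so its conditional expected value is at least $\tau-196\sigma M$. Off the event, the output still has value at least $\tau-M$. Therefore
$$\mathbb EF(S)\ge\tau-196\sigma M-160\sigma M\ge\tau-\eta M.\qquad∎$$

### A.4. Proof of Lemma 3

All second partials of $f$ are at most $\nu$. Hence $\nabla f(r)\le\nabla f(q)+\nu|r-q|\mathbf 1$ whenever $0\le q\le r\le\mathbf 1$. Integrating along a direction $e\ge0$ with $r+e\le\mathbf 1$ gives
$$f(r+e)-f(r)\le f(q+e)-f(q)+\nu|r-q||e|, \tag{12}$$
$$f(r+e)-f(r)\le\langle\nabla f(q),e\rangle+\nu|r-q||e|+\tfrac\nu2|e|^2. \tag{13}$$
The bound on second partials also shows that
$$s\mapsto f(r+se)-\tfrac\nu2s^2|e|^2\quad\text{is concave on }[0,1]. \tag{14}$$

By (5), $x_i\le\frac13$ and $(1-x_i)c_i=x_i/3$ for $i\notin W$. Put
$$y=x\odot\mathbf 1_{V\setminus C},\qquad d=(\mathbf 1-x)\odot\mathbf 1_{C\setminus W},\qquad z=\mathbf 1_{C\cup W}.$$
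Then $|y|\le|x|$, $z+3y\le\mathbf 1$, and
$$\mathbf 1_C+y=x+\mathbf 1_{C\cap W}+d,\qquad z+y=x+\mathbf 1_W+d.$$

**Adding the base set.** Apply (14) from $z$ in direction $3y$, at $s=\frac13$. Since $f(z+3y)\ge0$, we get $f(z+y)\ge\frac23f(z)-\nu|y|^2$. Equivalently,
$$f(z)-f(z+y)\le\tfrac12f(z+y)+\tfrac32\nu|y|^2.$$
Combine this with (12) for $q=\mathbf 1_C$, $r=z$ and $e=y$:
$$F(C)\le f(\mathbf 1_C+y)+\tfrac12f(z+y)+\nu\big(|W||x|+\tfrac32|x|^2\big). \tag{15}$$

**Removing the part of $C$ outside the pool.** Two applications of (13), with $q=x$ and $e=d$, give
$$
\begin{aligned}
f(\mathbf 1_C+y)&\le f(x+\mathbf 1_{C\cap W})+\langle\nabla f(x),d\rangle+\nu|C\cap W||d|+\tfrac\nu2|d|^2,\\
f(z+y)&\le f(x+\mathbf 1_W)+\langle\nabla f(x),d\rangle+\nu|W||d|+\tfrac\nu2|d|^2.
\end{aligned} \tag{16}
$$
The definition of $w$ gives $\frac32\langle\nabla f(x),d\rangle=\langle w,\mathbf 1_C\rangle$ and $\langle w,c\rangle=\frac12\langle\nabla f(x),x\rangle$.

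Now use (14) from $0$ in direction $x$. The tangent inequality at $s=1$, together with $f(0)\ge0$, yields $\langle\nabla f(x),x\rangle\le f(x)+\frac\nu2|x|^2$. Consequently,
$$\tfrac32\langle\nabla f(x),d\rangle\le\tfrac12f(x)+\tfrac\nu4|x|^2+\langle w,\mathbf 1_C-c\rangle. \tag{17}$$

**Collecting the errors.** Substituting (16) and (17) into (15), we obtain
$$F(C)\le f(x+\mathbf 1_{C\cap W})+\frac{f(x)+f(x+\mathbf 1_W)}2+\langle w,\mathbf 1_C-c\rangle+\nu E,$$
where
$$E=|W||x|+\tfrac74|x|^2+\tfrac12|W||d|+|C\cap W||d|+\tfrac34|d|^2.$$
Let $m=\sum_{i\in W}c_i\in[0,k]$. Then $|W|\le6m$, $|x|\le3(k-m)$ and $|C\cap W|+|d|\le k$. The last two terms of $E$ therefore total at most $k|d|-\frac14|d|^2\le\frac34k^2$. Hence
$$
\begin{aligned}
E+\tfrac18|W|^2&\le18m(k-m)+\tfrac{63}4(k-m)^2+3mk+\tfrac34k^2+\tfrac92m^2\\
&=\tfrac{33}2k^2-\tfrac{21}2mk+\tfrac94m^2\ \le\ \tfrac{33}2k^2.
\end{aligned}
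$$
This proves the lemma. ∎

### A.5. Proof of Theorem 2

Complementing the argument of $F$ preserves its range and its index. We may therefore assume $|C|=\kappa$ and consider the run with $k=\kappa$.

Condition on $c_t$ and $X_t$, and note that $X_t\cap W_t=\emptyset$. The function $A\mapsto F(X_t\cup A)$ on $W_t$ has index at least $-\nu$ and range at most $M_F$. Apply both conclusions of Theorem 1 to it, with comparison set $C\cap W_t$:
$$2\,\mathbb E[F(S_t)\mid c_t,X_t]\ge F\big(X_t\cup(C\cap W_t)\big)+\frac{F(X_t)+F(X_t\cup W_t)}2-\frac\nu8|W_t|^2-\frac\eta4M_F.$$
Average over $X_t$ and apply Lemma 3. Given $c_t$, the mean of $u_t$ is the vector $w$ in (5). Thus
$$2\,\mathbb EF(S_t)\ge F(C)-\frac{33}2\nu\kappa^2-\mathbb E\langle u_t,\mathbf 1_C-c_t\rangle-\frac\eta4M_F.$$

The set $K_\kappa$ contains $\mathbf 1_C$ and has diameter at most $\sqrt n$. Also $\|u_t\|_2\le\frac32\sqrt n\,M_F$. By Lemma 6,
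$$\frac1T\sum_t\langle u_t,\mathbf 1_C-c_t\rangle\le\frac{9nM_F}{4\sqrt T}\le\frac9{16}\eta M_F.$$
Averaging over $t$ and using $M_F\le F(C)$ proves the guarantee. There are $O(nT)$ iterations, each with $O(n/\eta^7)$ queries. ∎

### A.6. Proofs of Theorem 3 and Corollary 2

**The instance.** Fix $k$ disjoint pairs in $V$, and let $D$ be their union. Form $C$ by choosing one element of each pair, uniformly and independently. Put
$$\alpha=\frac1{2k^2}-\frac{\nu_0}4\ge0,\qquad \phi(s)=(|s|-\delta k)_+^2,\qquad d_C(A)=|A\cap C|-|A\cap(D\setminus C)|.$$
Define
$$F_0(A)=\alpha\,|A\cap D|\,|D\setminus A|,\qquad F_C(A)=F_0(A)+\Big(\alpha+\frac{\nu_0}2\Big)\phi(d_C(A)).$$
Both terms of $F_C$ are non-negative and are maximized at $A=C$. Since $(2\alpha+\nu_0/2)k^2=1$,
$$1-2\delta\le(1-\delta)^2\le F_C(C)\le1.$$

**The index.** Second differences involving an element outside $D$ vanish. For two elements of $D$, the second difference of $F_0$ is $-2\alpha$.

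The function $\phi$ is convex and has a $2$-Lipschitz derivative, so
$$0\le\phi(s+1)-2\phi(s)+\phi(s-1)\le2.$$
The second difference of $\phi\circ d_C$ therefore lies in $[0,2]$ for two elements on the same side of the partition $(C,D\setminus C)$. It lies in $[-2,0]$ for elements on opposite sides. Hence every second difference of $F_C$ is at most $-2\alpha+2(\alpha+\nu_0/2)=\nu_0$.

**Indistinguishability.** For a fixed set $A$, the number $d_C(A)$ is a sum of at most $k$ independent uniform signs. By Hoeffding's inequality,
$$\Pr[F_C(A)\ne F_0(A)]\le2e^{-\delta^2k/2}.$$
Fix the algorithm's random choices and run it on $F_0$. Its queries and its output form at most $Q+1$ sets, none of which depends on $C$. Except with probability $2(Q+1)e^{-\delta^2k/2}$, the functions $F_C$ and $F_0$ agree on all of them. In that case the run on $F_C$ is identical, and its output has value at most
$$\max F_0=\alpha k^2=\frac12-\frac{\nu_0k^2}4.$$
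Otherwise the value is at most $1$. Average over the algorithm's random choices, and fix a set $C$ whose expected value is at most the average. This proves Theorem 3. ∎

For Corollary 2, Corollary 1 gives the ratio $\frac12-\frac\theta{16}-\eta$ with $O(n)$ queries for each fixed $\eta$. The ratio $0$ is trivial.

For the converse, fix $\delta$ and apply Theorem 3 with
$$k=\lfloor n/2\rfloor,\qquad \nu_0=(1-2\delta)\min\{\theta,8\}/n^2.$$
Then $\nu_0\le2/k^2$, and the resulting function satisfies $n^2|\lambda_F(V,2)|\le\theta\max F$. If $Q=e^{o(n)}$, the expected ratio on this function is at most
$$\frac1{2(1-2\delta)}-\frac{\min\{\theta,8\}}{16}+o(1).$$
Let $n\to\infty$ and then $\delta\to0$. ∎
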